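# One Transformer Simulates MLE in Almost Every Bayesian Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transformers adapt the sequences they generate to the examples in their context. Cao et al. (2025) gave one explanation: for each Bayesian network there is a transformer, with the graph written into its weights, that generates from the maximum likelihood estimate (MLE) fitted to the context. We show that the graph need not be supplied. For $M$ variables with $d$ values each, we construct a single looped transformer, with five one-head layers and embedding dimension $O(Md)$, that finds the graph in context and returns the MLE under the true graph to any prescribed accuracy. It succeeds for every graph and all but a $\delta$ fraction of the conditional probability tables. It also succeeds for arbitrary tables after a small random perturbation. At in-degree $D$, its context length and computation are polynomial in $M$, $d^D$ and $1/\delta$, whereas exhaustive search examines $\binom{M}{D}$ parent sets. For tables bounded away from zero and fixed $d$ and $D$, a context of length $\widetilde O(M^2/\delta^2)$ suffices, and we prove a matching lower bound for binary variables. The mechanism is that attention, scored by surprisals that the model has already computed, simulates causal interventions on the context.

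## 1 Introduction

A transformer (Vaswani et al., 2017) that is shown several sequences can often produce another of the same kind. To do so it must determine which earlier symbols each symbol depends on, and estimate the corresponding conditional probabilities. The second ability is much better understood than the first.

Cao et al. (2025) studied the question for Bayesian networks. Their main theorem gives, for every network, a two-layer transformer whose output approximates the in-context MLE. Its first layer contains the adjacency matrix, so every graph requires a different transformer. The training analyses of Nichani et al. (2024), Chen et al. (2024) and Cheng et al. (2025) also store one dependency structure in the weights. D'Angelo et al. (2025) and Wei et al. (2026) infer the structure from the context, but select one parent for each token.

Multiple parents raise a computational obstacle. A variable has up to $\binom{M-1}{D}$ possible parent sets of size $D$, and a non-parent can be more strongly correlated with it than any parent. This paper avoids the enumeration and reverses the quantifiers in the theorem of Cao et al.: one transformer serves all graphs. The contributions are as follows.

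- We construct a transformer whose weights do not depend on the graph, its in-degree or the tables. It simulates the MLE under the true graph whenever the rows of the tables are independent and their entries have bounded densities (Theorem 4.1). No condition is placed on out-degrees, treewidth or correlation decay.
- For tables bounded away from zero, we give an explicit context length (Theorem 4.2). For binary variables, its dependence on $M$ and $\delta$ is optimal up to a logarithm (Proposition 4.3).
- The underlying algorithm recovers randomly perturbed networks of in-degree $O(\log M)$ in polynomial time, given the order of the variables. To our knowledge this was not known for any algorithm that uses only observational data.

There are costs. The transformer applies its block repeatedly, its weights are polynomially rather than logarithmically bounded, and exceptional tables are excluded. Section 4 discusses the depth and the exceptions.

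**Notations.** We write $[n]=\{1,\dots,n\}$ and $z_+=\max\{z,0\}$. The indicator of a statement is $\mathbf 1[\cdot]$, and $\mathrm{TV}$ is total variation distance. Logarithms are natural.

## 2 Related Work

**Transformers and in-context structure.** D'Angelo et al. (2025) construct transformers that choose the lag of a Markov chain in context. Wei et al. (2026) implement Bayesian model averaging for chains with random dependencies. D'Angelo and Flammarion (2026) estimate mixture weights over lags, and Roy and Karmakar (2026) study causal structure learning with linear attention. We treat unrestricted discrete tables with many parents. Our step for fitting a table once its parents are known is that of Cao et al. (2025). Using a looped transformer to run an iterative program follows Giannou et al. (2023).

**Learning Bayesian networks.** An unknown graph adds little to the number of samples needed to learn the distribution (Canonne et al., 2017). The difficulty is computational. Exhaustive scoring (Höffgen, 1993) and the PC algorithm (Spirtes et al., 2000) take time $M^{\Omega(D)}$ in the worst case. Greedy methods (Margaritis and Thrun, 1999; Gao and Aragam, 2021) use few tests, but without further assumptions they may condition on many non-parents, at exponential cost in samples. Random perturbation is known to remove a similar barrier for juntas under product distributions (Kalai et al., 2009) and bounded-degree Markov random fields (Chandrasekaran and Klivans, 2025). That generic tables avoid exact cancellations goes back to Meek (1995).

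**Interventions.** Bello and Honorio (2018) recover parents by intervening on those already found, and our search follows that pattern. They require actual interventions. Imitating an intervention by inverse probability weighting is classical (Horvitz and Thompson, 1952; Robins, 1986), and Shpitser et al. (2009) use such reweighted distributions to test edges. We add three things: a recursion that learns its own weights without accumulating error, a polynomial lower bound on the signal of each edge, and a realization by softmax attention.

## 3 Problem Setup

### 3.1 Sequence Generation and Bayesian Networks

Let $M,d\ge2$. A Bayesian network $\mathcal B$ on $[d]^M$ has parent sets $\mathcal P(m)\subseteq[m-1]$ and distribution
$$P(x)=\prod_{m=1}^M\theta_m(x_m\mid x_{\mathcal P(m)}).$$
As in Cao et al. (2025), the graph respects the order of the sequence. We write $E$ for its edge set and $D\ge1$ for an upper bound on its in-degrees. A *row* is a probability vector $\theta_m(\cdot\mid v)$. We abbreviate $\theta_m(a\mid x_{\mathcal P(m)})$ to $\theta_m(a\mid x)$.

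**Definition 3.1.** Random tables are *$\sigma$-smooth* if all their rows are independent and each entry has a density bounded by $1/\sigma$.

Necessarily $\sigma\le1$, and all entries are positive almost surely. The rows need not have the same law. Three examples are:

- The uniform distribution on the whole parameter space is $(1/d)$-smooth.
- Take any network and replace each row $\theta$ by $(1-\rho)\theta+\rho U$, with independent $U$ uniform on the simplex. The result is $(\rho/d)$-smooth.
- Independent binary rows drawn from $[0.15,0.3]\cup[0.7,0.85]$, as in the experiments of Cao et al., are $0.3$-smooth.

### 3.2 MLE and Autoregressive Generation by Transformers

The context consists of $N\ge2$ independent samples $X_i=(X_{1i},\dots,X_{Mi})$ from $P$. The MLE under the true graph is
$$\hat\theta_m(a\mid v)=\frac{\#\{i:X_{\mathcal P(m),i}=v,\ X_{mi}=a\}}{\#\{i:X_{\mathcal P(m),i}=v\}}.$$
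Suppose a prefix $X_{1q},\dots,X_{m_0-1,q}$ has been generated. The next variable should be drawn from $\mathbf p^{\rm MLE}_{m_0}=\hat\theta_{m_0}(\cdot\mid X_q)$.

We use the input matrix $\mathbf X\in\mathbb R^{(2M+1)d\times(N+1)}$ of Cao et al. It has one column for each sample and a final query column. Each column consists of $2M+1$ blocks of length $d$:

- The first $M$ blocks $\mathbf x_1,\dots,\mathbf x_M$ are one-hot encodings of the variables. In the query column they vanish from index $m_0$ on.
- Among the next $M$ blocks, block $m_0$ is all ones and the others are zero.
- The last block is all ones in the query column and zero elsewhere.

## 4 Main theory

A transformer layer applies the following two maps in order, with the softmax taken columnwise:
$$\mathbf Z\mapsto\mathbf Z+\mathbf V\mathbf Z\,\mathrm{softmax}\big[(\mathbf K\mathbf Z)^\top\mathbf Q\mathbf Z\big],\qquad
\mathbf Z\mapsto\mathbf Z+\mathbf W_2(\mathbf W_1\mathbf Z)_+.$$
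Its *embedding dimension* is the number of rows of $\mathbf Z$, and its *hidden width* is the number of rows of $\mathbf W_1$.

A *looped transformer* consists of a composition $\Phi$ of layers and a readout matrix $\mathbf A$. After $R$ passes its output is
$$\mathbf f_R(\mathbf X)=\mathbf A\,\Phi^R(\bar{\mathbf X})\,\mathbf e_{N+1},$$
where $\bar{\mathbf X}$ is $\mathbf X$ padded with zero rows.

The transformer *$\epsilon$-simulates the MLE* on a context if, for every $m_0$, every prefix and every $R\ge M+|E|$, the MLE is defined, $\mathbf f_R(\mathbf X)$ is a probability vector, and
$$\mathrm{TV}\big(\mathbf f_R(\mathbf X),\mathbf p^{\rm MLE}_{m_0}\big)\le\epsilon.$$
Thus $R=M(D+1)$ suffices, and $R=M^2$ suffices without knowing $D$.

**Theorem 4.1.** *There is an absolute constant $C$ with the following property. For all $M,d,N\ge2$ and $\epsilon\in(0,1)$, there is a looped transformer, depending only on these four numbers, that has*

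- *five layers with one head each;*
- *embedding dimension at most $10Md$ and hidden width $O(Md+N^{1/3})$;*
- *weights of magnitude $O(MN+\log(1/\epsilon))$.*

*For every $D\ge1$, every graph of in-degree at most $D$, every $\sigma$-smooth law of its tables and every $\delta\in(0,1)$, if*
$$N\ge\big(M(d/\sigma)^D/\delta\big)^C,$$
*then this transformer $\epsilon$-simulates the MLE with probability at least $1-\delta$ over the tables and the context.*

The exponent of $M$ does not depend on $D$. For fixed $d$, $\sigma$ and $\delta$, all resources are therefore polynomial in $M$ even when $D=O(\log M)$. Exponential dependence on $D$ is unavoidable, because the MLE at a node with $D$ parents is undefined for some prefix when $N<d^D$.

Coupling the $M$ sampling steps shows that the generated sequence is within $M\epsilon$, in total variation, of the network fitted with knowledge of the true graph. Statistical guarantees for that estimator in total variation carry over with this additive error.

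**Depth.** The loop need not restart for each generated variable. If the padding rows are kept from one step to the next and only the input rows are replaced, then $D+2$ passes per variable suffice.

**Known graphs.** If $m_0$ and $\mathcal P(m_0)$ are supplied in the padding rows, the first two layers alone return the MLE within $\epsilon$ whenever it is defined. This recovers the approximation guarantee of Cao et al. with weights that do not depend on the graph. This statement and the preceding one are proved in Appendix A.5.

We next describe the networks on which the transformer succeeds. For a network with positive entries, a set $S\subseteq[m-1]$ and an index $j<m$, put
$$W_S(x)=\prod_{s\in S}\frac1{d\,\theta_s(x_s\mid x)},\qquad \xi_j(x)=\mathbf 1[x_j=1]-\theta_j(1\mid x),$$
$$T_{m,j}(S)=\mathbb E_P\big[W_S(x)\,\mathbf 1[x_m=1]\,\xi_j(x)\big].$$
The distribution $Q_S=W_SP$ is the network in which all rows of the nodes in $S$ are made uniform. So $T_{m,j}(S)$ measures the effect of variable $j$ on variable $m$ after the variables in $S$ have been randomized.

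List the $k_m$ parents of $m$ in decreasing order, $j_{m,1}>\dots>j_{m,k_m}$. Set $j_{m,k_m+1}=0$ and $S_{m,r}=\{j_{m,1},\dots,j_{m,r}\}$. The *margin* of the network is
$$\kappa(\mathcal B)=\min_m\ \min_{0\le r<k_m}\big|T_{m,j_{m,r+1}}(S_{m,r})\big|,$$
with $\kappa=\infty$ if there are no edges. This minimum has just one term for each edge.

**Theorem 4.2.** *For all $M,d,N\ge2$ and $\epsilon,\tau\in(0,1)$, there is a looped transformer with five one-head layers, embedding dimension at most $10Md$ and hidden width $O(Md+\sqrt{M/\tau}\log N)$ for which the following holds. Let the graph have in-degree at most $D$, let $\gamma,\delta\in(0,1)$, and suppose*
$$N\ge\frac{2^{15}D^2}{\gamma^{D+1}\tau^2}\log\frac{4M^2d^{D+1}}\delta.$$

*(i) For every fixed network with all entries at least $\gamma$ and $\kappa(\mathcal B)\ge3\tau$, the transformer $\epsilon$-simulates the MLE with probability at least $1-\delta$.*

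*(ii) If the tables are $\sigma$-smooth with all entries at least $\gamma$, and $\tau\le\delta\gamma\sigma/(6MDd^D)$, it does so with probability at least $1-2\delta$.*

Fix $d,D,\gamma,\sigma$. Part (i) needs $O(\log(M/\delta))$ samples at constant margin. Part (ii) needs $O(M^2\delta^{-2}\log(M/\delta))$ samples, however small $\epsilon$ is. No procedure improves the latter bound by more than its logarithm in the binary case.

**Proposition 4.3.** *Let $d=2$, and let the entries $\theta_m(1\mid v)$ be independent and uniform on $[1/4,3/4]$. Let $\epsilon\le1/(4N^2)$ and $0<\delta\le1/2$. Suppose a procedure sees only the context and, for every graph of in-degree at most one, with probability at least $1-\delta$ returns predictions within $\epsilon$ of the MLE for all $m_0$ and all prefixes where it is defined. Then*
$$N\ge2^{-22}\lfloor M/2\rfloor^2/\delta^2.$$

There is also evidence that some tables must be excluded. If $M-1$ variables are fair independent bits and the last is a noisy parity of $D\ge2$ of them, the margin is zero. Handling these networks with $M^{O(1)}2^{O(D)}$ computation would solve sparse noisy parity in that time. Known algorithms, such as that of Valiant (2015), take time $M^{\Omega(D)}$.

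## 5 Proof sketch

This section states five lemmas and deduces the two theorems from them. The lemmas and Proposition 4.3 are proved in Appendix A.

The first lemma says that, once the known parents are randomized, the latest remaining variable with a nonzero effect is the next parent.

**Lemma 5.1.** *Let $0\le r\le k_m$. If $j_{m,r+1}<j<m$ and $j\notin S_{m,r}$, then $T_{m,j}(S_{m,r})=0$.*

The effect of the next parent is a linear function of the table of $m$, and its coefficients cannot all be small. This gives the second lemma.

**Lemma 5.2.** *For $\sigma$-smooth tables and $g,t>0$,*
$$\Pr\big[\kappa(\mathcal B)<t\text{ and all entries are at least }g\big]\le\frac{2MDd^D\,t}{g\sigma}.$$

The functions $W_S$ and $\xi_j$ involve only nodes before $m$, so they can be estimated from tables fitted earlier. Define the fitted surprisals and residuals
$$\ell_{ji}=-\log\hat\theta_j(X_{ji}\mid X_i),\qquad \zeta_{ji}=\mathbf 1[X_{ji}=1]-\hat\theta_j(1\mid X_i).\tag{1}$$
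The natural estimate of $T_{m,j}(S)$ is then a softmax attention average:
$$\hat T_{m,j}(S)=\frac{\sum_{i=1}^N e^{\lambda_i}\,\mathbf 1[X_{mi}=1]\,\zeta_{ji}}{\sum_{i=1}^N e^{\lambda_i}},\qquad\lambda_i=\sum_{s\in S}\ell_{si}.\tag{2}$$

**Algorithm 1 (parent search).** For $m=1,\dots,M$:

1. Set $S=\emptyset$.
2. While some $j\in[m-1]\setminus S$ has $|\hat T_{m,j}(S)|>\tau$, add the largest such $j$ to $S$.
3. Declare $S$ to be the parent set of $m$, fit its table, and store the quantities (1) for node $m$.

Call a context *$\tau$-regular* if it satisfies two conditions, both stated for the true graph.

- **(R1)** Every $\hat\theta_j(a\mid v)$ is defined and positive, and $|\log\hat\theta_j(a\mid v)-\log\theta_j(a\mid v)|\le\tau/(32D)$.
- **(R2)** For every $m$, every $S=S_{m,r}$ and every $j<m$, the sample means of $W_S$ and $W_S\mathbf 1[x_m=1]\xi_j$ are within $\tau/8$ of their expectations, $1$ and $T_{m,j}(S)$.

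**Lemma 5.3.** *Let $\tau\in(0,1)$.*

*(i) If all entries are at least $\gamma$, the context fails to be $\tau$-regular with probability at most*
$$4M^2d^{D+1}\exp\Big(-\frac{N\tau^2\gamma^{D+1}}{2^{15}D^2}\Big).$$

*(ii) Let the tables be $\sigma$-smooth, let $\delta'\in(0,1)$, and put $\Gamma=2M(d/\sigma)^{4D}/\delta'$. Then the failure probability is at most*
$$\delta'+2Md^{D+1}\exp\Big(-\frac{N\tau^2}{2^{15}D^2\Gamma^2}\Big)+\frac{2^7M^2(D+1)\Gamma}{\tau^{3/2}N^{1/2}}.$$

Each test uses at most $D+1$ fitted tables, and each table is fitted directly from the data. Errors therefore do not accumulate along the sequence.

**Lemma 5.4.** *On a $\tau$-regular context, $|\hat T_{m,j}(S_{m,r})-T_{m,j}(S_{m,r})|\le3\tau/4$ for all $m$, $r$ and $j<m$. This remains true if each quantity in (1) is perturbed by at most $\eta=\tau/(32M)$.*

Suppose the context is regular and $\kappa(\mathcal B)\ge3\tau$. By Lemmas 5.1 and 5.4 and induction, Algorithm 1 adds exactly $j_{m,1},\dots,j_{m,k_m}$ at node $m$ and then stops. It thus recovers the graph in $M+|E|$ rounds, each using $O(NM)$ arithmetic operations. The last lemma carries out one round per pass of a transformer.

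**Lemma 5.5.** *For all $M,d,N\ge2$ and $\epsilon,\tau\in(0,1)$, there is a looped transformer with five one-head layers, embedding dimension at most $10Md$, hidden width $O(Md+\sqrt{M/\tau}\log N)$ and weights of magnitude $O(MN+1/\tau+\log(1/\epsilon))$. It $\epsilon$-simulates the MLE on every $\tau$-regular context of every positive network with $\kappa(\mathcal B)\ge3\tau$.*

*Proof of Theorem 4.1.* Apply Lemma 5.5 with $\tau=N^{-1/4}$. The hidden width is as stated because
$$\sqrt M\,N^{1/8}\log N\le M+N^{1/4}\log^2N=O(M+N^{1/3}).$$
Put
$$\delta'=\delta/5,\qquad g=\frac{\delta'\sigma}{Md^{D+1}},\qquad t=\frac{\delta'g\sigma}{2MDd^D}.$$
There are at most $Md^{D+1}$ entries, and each is below $g$ with probability at most $g/\sigma$. Together with Lemma 5.2, this gives $\Pr[\kappa(\mathcal B)<t]\le2\delta'$.

Let $Z=M(d/\sigma)^D/\delta\ge4$. Each of $M$, $D$, $d^{D+1}$, $1/\delta'$, $1/t$ and $\Gamma$ is at most an absolute power of $Z$. Also $N\tau^2=N^{1/2}$ and $\tau^{3/2}N^{1/2}=N^{1/8}$. Hence, for a large absolute $C$, the condition $N\ge Z^C$ implies that $3\tau\le t$ and that each of the last two terms in Lemma 5.3(ii) is at most $\delta'$. The hypotheses of Lemma 5.5 then hold with probability at least $1-5\delta'=1-\delta$. ∎

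*Proof of Theorem 4.2.* Part (i) combines Lemmas 5.3(i) and 5.5. For part (ii), Lemma 5.2 with $g=\gamma$ and $t=3\tau$ gives $\Pr[\kappa(\mathcal B)<3\tau]\le\delta$. Apply part (i) conditionally on the tables. ∎

## 6 Conclusion

A transformer can simulate maximum likelihood estimation in a Bayesian network without having the graph in its weights. Two attention operations suffice: one fits a table by matching parent values, and the other uses the fitted surprisals to simulate an intervention. Alternating them replaces the search over parent sets by one scan per edge and one per node.

The result is a construction, and we do not show that training finds it. It also uses the order of the sequence and a depth that grows with the network. Whether constant depth and polynomial size suffice, with no state carried between generation steps, remains open.

# SUPPLEMENTARY MATERIAL

## A Proofs

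### A.1 Proof of Lemma 5.1

Write $S=S_{m,r}$ and $Q=Q_S$, so that $T_{m,j}(S)=\mathbb E_Q[\mathbf 1[x_m=1]\xi_j]$. Every parent of $m$ larger than $j_{m,r+1}$ lies in $S$. Hence $j$ is not a parent, and all parents larger than $j$ lie in $S$.

Under $Q$, each variable in $S$ is uniform given all earlier variables. Given $x_1,\dots,x_j$, the parents larger than $j$ are therefore independent and uniform. So $Q(x_m=1\mid x_1,\dots,x_j)$ is the uniform average of $\theta_m(1\mid x)$ over those parents. This depends only on the parents smaller than $j$.

Since $j\notin S$, the table of $j$ is unchanged under $Q$, and $\mathbb E_Q[\xi_j\mid x_1,\dots,x_{j-1}]=0$. The tower property gives $T_{m,j}(S)=0$. ∎

### A.2 Proof of Lemma 5.2

Fix $m$ and $r<k_m$. Write $j=j_{m,r+1}$ and $Q=Q_{S_{m,r}}$. Then
$$T_{m,j}(S_{m,r})=\sum_v c_v\,\theta_m(1\mid v),\qquad c_v=\mathbb E_Q\big[\mathbf 1[x_{\mathcal P(m)}=v]\,\xi_j\big].$$
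The coefficients $c_v$ depend only on the tables of nodes before $m$. Condition on those tables. We may assume their entries are at least $g$, since otherwise the event in the lemma does not occur.

Because $j$ is a parent, $v$ determines $x_j$ and hence the sign of $\xi_j$. There is no cancellation inside any $c_v$, so
$$\sum_v|c_v|=\mathbb E_Q|\xi_j|=2\,\mathbb E_Q\big[\theta_j(1\mid x)(1-\theta_j(1\mid x))\big]\ge g.$$
The inequality holds because both factors are at least $g$ and one of them is at least $1/2$.

Choose $v$ with $|c_v|\ge gd^{-D}$, and condition also on the other rows of table $m$. The event $|T_{m,j}(S_{m,r})|<t$ now confines $\theta_m(1\mid v)$ to an interval of length at most $2td^D/g$. By smoothness, it has probability at most $2td^D/(g\sigma)$. A union bound over the at most $MD$ edges finishes the proof. ∎

### A.3 Proof of Lemma 5.3

**A bound for (R1).** Fix the tables. A *cell* is an event $\{x_{\mathcal P(j)}=v,\ x_j=a\}$, and there are at most $Md^{D+1}$ cells. Suppose each has probability at least $p_0$, and let $\beta=\tau/(96D)$.

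By the multiplicative Chernoff bound, the count of a cell is within a factor $1\pm\beta$ of its mean except with probability $2\exp(-Np_0\beta^2/3)$. If this holds for every cell, it also holds for the row totals. Then
$$\big|\log(\hat\theta_j(a\mid v)/\theta_j(a\mid v))\big|\le\log\frac{1+\beta}{1-\beta}\le3\beta=\frac\tau{32D}.$$
Since $3\cdot96^2\le2^{15}$,
$$\Pr[\text{(R1) fails}]\le2Md^{D+1}\exp\Big(-\frac{Np_0\tau^2}{2^{15}D^2}\Big).\tag{3}$$

To bound $p_0$, let $A\subseteq[M]$ and $z\in[d]^A$. Let $P^{A\to z}$ be the network in which the nodes in $A$ are set deterministically to $z$, and put $\Pi_A(x)=\prod_{s\in A}\theta_s(x_s\mid x)$. The product formula for $P$ gives
$$P(x_A=z)=\mathbb E_{P^{A\to z}}[\Pi_A].\tag{4}$$

Condition (R2) concerns at most $M^2(D+1)$ sample means. Each is the mean of a variable $Y$ with $|Y|\le W_S$, where $|S|\le D$.

**Part (i).** By (4), we may take $p_0=\gamma^{D+1}$ in (3).

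Let $B=\gamma^{-D}$. Since $W_S\le B$ and $\mathbb E_PW_S=1$, we have $\mathbb EY^2\le B$ and $|Y-\mathbb EY|\le2B$. Bernstein's inequality bounds the probability of a deviation larger than $\tau/8$ by $2\exp(-N\tau^2/(192B))$. Add these bounds to (3) and use $D+1\le d^{D+1}$.

**Part (ii).** An entry $\theta$ with density at most $1/\sigma$ satisfies
$$\mathbb E\,\theta^{-1/2}\le\frac1\sigma\int_0^\sigma u^{-1/2}\,du=\frac2{\sqrt\sigma}\le\frac d\sigma.$$
Put $H(A,z)=\mathbb E_{P^{A\to z}}[\Pi_A^{-1/2}]$. The distribution $P^{A\to z}$ does not involve the tables of $A$, and different tables are independent. Averaging over the tables therefore gives $\mathbb E\,H(A,z)\le(d/\sigma)^{|A|}$.

By (4) and Jensen's inequality, $P(x_A=z)\ge H(A,z)^{-2}$. Also
$$\mathbb E_PW_S^{3/2}=\mathbb E_{Q_S}W_S^{1/2}\le d^{-|S|}\sum_{z\in[d]^S}H(S,z).$$

Consider the numbers $H(A,z)$ for all cells, together with the numbers $\mathbb E_PW_{S_{m,r}}^{3/2}$. There are at most $2Md^{D+1}$ of them, and each has mean at most $(d/\sigma)^{D+1}$ over the tables. By Markov's inequality, all are at most $\Gamma$ except with probability $\delta'$.

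Fix tables for which this holds. Then (3) applies with $p_0=\Gamma^{-2}$. For (R2), we use the inequality of von Bahr and Esseen (1965): independent centered variables satisfy $\mathbb E|\sum_iU_i|^p\le2\sum_i\mathbb E|U_i|^p$ for $1\le p\le2$. Here $\mathbb E|Y-\mathbb EY|^{3/2}\le2^{3/2}\Gamma$. By Markov's inequality, a sample mean deviates by more than $\tau/8$ with probability at most
$$\frac{2N\cdot2^{3/2}\Gamma}{(N\tau/8)^{3/2}}=\frac{2^7\Gamma}{\tau^{3/2}N^{1/2}}.$$
A union bound completes the proof. ∎

### A.4 Proof of Lemma 5.4

Write $S=S_{m,r}$. Let $\bar W$ and $\bar Y$ be the sample means of $W_S$ and $W_S\mathbf 1[x_m=1]\xi_j$, and put $T^\circ=\bar Y/\bar W$. This is a weighted average of numbers in $[-1,1]$. By (R2),
$$|T^\circ-T_{m,j}(S)|\le|T^\circ|\,|1-\bar W|+|\bar Y-T_{m,j}(S)|\le\tau/4.$$

The weights in $T^\circ$ are the softmax of the scores $-\sum_{s\in S}\log\theta_s(X_{si}\mid X_i)$. By (R1), these differ from the perturbed scores $\lambda_i$ by at most
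$$|S|\Big(\frac\tau{32D}+\eta\Big)\le\frac\tau{16}.$$
Each weight thus changes by a factor in $[e^{-\tau/8},e^{\tau/8}]$. This changes the average by at most $e^{\tau/8}-1\le\tau/4$.

Finally, $|a-b|\le|\log a-\log b|$ for $a,b\in(0,1]$. So each perturbed $\zeta_{ji}$ is within $\tau/(32D)+\eta\le\tau/16$ of $\xi_j(X_i)$. The three errors sum to less than $3\tau/4$. ∎

### A.5 Proof of Lemma 5.5

Put $\eta=\tau/(32M)$ and $c=\log\big(64MN^2/(\tau\epsilon)\big)$.

**Elementary operations.** The following are linear functions of an input column: the target indicators $\mu_j=\mathbf 1[j=m_0]$, the constant $1=\sum_j\mu_j$, and the indicator $\chi$ of the query column. Biases are therefore available.

Since $z=z_+-(-z)_+$, a feed-forward map can cancel the old value of a coordinate. It can thus overwrite several coordinates simultaneously with linear combinations of ReLUs of affine functions of the column. In particular, it can multiply a number $z\in[-B,B]$ by a bit $b$:
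$$bz=\big(z-B(1-b)\big)_+-\big(-z-B(1-b)\big)_+.$$
Every product in the feed-forward maps below has this form, with $B\le1+\log N$.

We use two further functions. The first is $\operatorname{ramp}(z)=(z-1)_+-(z-2)_+$.

The second, $\varphi$, approximates the surprisal. It equals $\log N$ on $[0,1/N]$. On $[1/N,1]$ it interpolates $-\log$ linearly between geometrically spaced knots whose ratio is at most $1+\sqrt\eta$. It is a combination of $O(\eta^{-1/2}\log N)$ ReLUs, is $N$-Lipschitz, and maps $[0,1]$ into $[0,\log N]$. The standard error bound for linear interpolation gives
$$|\varphi(z)+\log z|\le\eta/8\qquad\text{for }1/N\le z\le1.\tag{5}$$

**Registers.** The padding rows hold:

- persistent registers $h,s,\zeta,\ell\in\mathbb R^M$;
- scratch registers $\tilde{\mathbf x}\in\mathbb R^{Md}$, $y,o\in\mathbb R^d$, $w,t,b,\alpha\in\mathbb R^M$ and $\lambda,\pi\in\mathbb R$.

The embedding dimension is $3Md+3d+8M+2\le10Md$. The readout $\mathbf A$ extracts $o$. We write $e_j=h_{j-1}-h_j$, with $h_0=1$.

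**The five layers.** Attention is switched off in layers 1, 4 and 5 by taking $\mathbf V=0$.

*Layer 1.* The feed-forward map sets
$$\tilde{\mathbf x}_j\leftarrow s_j\mathbf x_j,\qquad y\leftarrow\sum_je_j\mathbf x_j,\qquad\lambda\leftarrow\sum_js_j\ell_j,\qquad o\leftarrow0,\qquad t\leftarrow0.$$

*Layer 2.* The key is $(\tilde{\mathbf x},\chi)$ and the query is $c(\tilde{\mathbf x},-1)$. The value is $y+(1-\sum_ay_a)\mathbf 1_d/d$, and the result is added to $o$. The feed-forward map then sets
$$w_j\leftarrow y_1\zeta_j,\qquad\pi\leftarrow\sum_ay_ao_a.$$

*Layer 3.* The key is $\lambda-(c+M\log N)\chi$ and the query is $1$. The value is $w$, and the result is added to $t$. The feed-forward map then sets
$$b_j\leftarrow\operatorname{ramp}\Big(\frac{t_j-s_j}\tau\Big)+\operatorname{ramp}\Big(\frac{-t_j-s_j}\tau\Big),\qquad\pi\leftarrow\varphi(\pi).$$

*Layer 4.* The feed-forward map sets
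$$s_j\leftarrow s_j+\Big(b_j-\sum_{k>j}b_k\Big)_+,\qquad\alpha_j\leftarrow\Big(e_j-\mu_j-\sum_kb_k\Big)_+.$$

*Layer 5.* The feed-forward map sets
$$\zeta_j\leftarrow\zeta_j+\alpha_j(y_1-o_1),\qquad\ell_j\leftarrow\ell_j+\alpha_j\pi,$$
$$h_j\leftarrow h_j+\alpha_j,\qquad s_j\leftarrow\Big(s_j-\sum_k\alpha_k\Big)_+.$$

These weights depend only on $M,d,N,\tau,\epsilon$, and they satisfy the stated bounds on width and magnitude.

**The invariant.** Fix a network with $\kappa(\mathcal B)\ge3\tau$, a $\tau$-regular context, a target $m_0$ and a prefix. For $m\le m_0$ and $0\le r\le k_m$, say that the matrix is in *state $(m,r)$* if:

1. In every column, $h_j=\mathbf 1[j<m]$ and $s_j=\mathbf 1[j\in S_{m,r}]$.
2. In every column, $\zeta_j\in[-1,1]$ and $\ell_j\in[0,\log N]$, and both vanish for $j\ge m$.
3. In context column $i$ and for $j<m$, the registers $\ell_j$ and $\zeta_j$ are within $\eta$ of the quantities in (1).

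The padded input is in state $(1,0)$. We now follow one pass from state $(m,r)$, writing $S=S_{m,r}$.

**Layers 1 and 2 fit a table.** We have $e_j=\mathbf 1[j=m]$, so $y=\mathbf x_m$. This vector is one-hot or zero. Every value in layer 2 is therefore a probability vector, and so is $o$.

The variables in $S$ are present in every column, because $S\subseteq[m_0-1]$. For any attending column, a context column that agrees with it on $S$ receives score $c|S|$. Every other column, including the query column, receives at most $c(|S|-1)$. If some context column agrees, the other columns have total attention at most $Ne^{-c}$.

When $r=k_m$, we have $S=\mathcal P(m)$, and (R1) guarantees an agreeing context column. In that case every column $i$, including the query, satisfies
$$\mathrm{TV}\big(o,\hat\theta_m(\cdot\mid X_i)\big)\le Ne^{-c}\le\min\Big\{\epsilon,\frac\eta{2N}\Big\}.\tag{6}$$

**Layer 3 tests all candidates.** The attention query is constant, so all columns receive the same vector $t\in[-1,1]^M$. For $j\ge m$ we have $t_j=0$.

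Context columns have nonnegative scores, and the query column has score at most $-c$. Removing the query column therefore changes $t_j$ by at most $2e^{-c}\le\tau/4$. For $j<m$, what remains is (2) with inputs perturbed by at most $\eta$. By Lemma 5.4,
$$|t_j-T_{m,j}(S)|\le\tau\qquad\text{for }j<m.$$

Every $b_j$ lies in $[0,1]$, and $b_j=0$ for $j\in S$. By Lemma 5.1, $b_j=0$ for every $j>j_{m,r+1}$. If $r<k_m$, the margin gives $|t_{j_{m,r+1}}|\ge2\tau$, so $b_{j_{m,r+1}}=1$. If $r=k_m$, then $b=0$.

**Layers 4 and 5 update the state.** There are three cases.

*Case $r<k_m$.* The term $(b_j-\sum_{k>j}b_k)_+$ equals $1$ at $j=j_{m,r+1}$. It is zero elsewhere, whatever the values of the earlier $b_j$. Also $\alpha=0$, since $\sum_kb_k\ge1$. The new state is $(m,r+1)$.

*Case $r=k_m$ and $m<m_0$.* Now $\alpha_j=\mathbf 1[j=m]$. Layer 5 sets $h_m=1$, clears $s$, and writes $\zeta_m$ and $\ell_m$, which lie in the required ranges. By (6), $\zeta_m$ has error at most $\eta$ in each context column. In such a column, $\hat\theta_m(X_{mi}\mid X_i)\ge1/N$. By (5), (6) and the Lipschitz bound on $\varphi$, the error of $\ell_m$ is at most $\eta/2+\eta/8$. The new state is $(m+1,0)$.

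*Case $r=k_m$ and $m=m_0$.* Here $b=0$ and $\alpha=0$, so the state is unchanged. By (6), the register $o$ of the query column is within $\epsilon$ of $\mathbf p^{\rm MLE}_{m_0}$.

The third case first occurs at pass $\sum_{m\le m_0}(k_m+1)\le M+|E|$, and it recurs at every later pass. This proves the lemma. ∎

**The two statements following Theorem 4.1.** Suppose variable $m_0<M$ has been sampled and the input rows are replaced by those for target $m_0+1$. The three conditions defining state $(m_0,k_{m_0})$ still hold. One pass advances to $(m_0+1,0)$, and $k_{m_0+1}+1$ more passes produce the next prediction. So $D+2$ passes per variable suffice.

If instead $h$ and $s$ initially encode $m_0$ and $\mathcal P(m_0)$, the analysis of layers 1 and 2 gives (6) in the query column. That analysis needs only one context sample that agrees with the query on the parents, which is exactly the condition for the MLE to be defined.

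### A.6 Proof of Proposition 4.3

Pair the nodes as $(2k-1,2k)$ for $k\le\lfloor M/2\rfloor$. Independently for each pair, include the edge $2k-1\to2k$ with probability $1/2$, and include no other edges. The procedure succeeds with probability at least $1-\delta$ for this random graph.

For one pair, let $P_0$ and $P_1$ be the laws of its $N$ observations without and with the edge, averaged over the tables.

**The two MLEs often differ.** Let $n_{ab}$ be the counts of the pair, with dots denoting marginal sums. Let $F$ be the event that $\Delta=Nn_{11}-n_{1\cdot}n_{\cdot1}\ne0$. On $F$, the two candidate estimates $n_{11}/n_{1\cdot}$ and $n_{\cdot1}/N$ are defined and differ by at least $1/N^2>2\epsilon$. A prediction at the all-ones prefix can then be accurate for at most one of the two hypotheses.

Under $P_0$, the first variable takes both values with probability at least $3/8$. When it does, flipping the second variable in the first sample changes $\Delta$. Each value of that variable has conditional probability at least $1/4$. Hence $P_0(F)\ge3/32$.

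**The two laws overlap.** Put $u=1/(64\sqrt N)$. Define a law $\bar P$ for a pair with an edge as follows. Draw the child's first parameter $a$ uniformly from $[1/4,3/4]$, and its second parameter $a'$ uniformly from $[a-u,a+u]\cap[1/4,3/4]$. The joint density of $(a,a')$ is at most $2/u$, whereas under $P_1$ it equals $4$. Thus $P_1\ge2u\bar P$.

Replacing $a'$ by $a$ turns $\bar P$ into $P_0$. For fixed parameters, the Kullback–Leibler divergence of this change is at most $16u^2/3$ per sample. Pinsker's inequality and convexity give $\mathrm{TV}(P_0,\bar P)\le2u\sqrt N=1/32$. Therefore
$$\sum_{\omega\in F}\min\{P_0(\omega),P_1(\omega)\}\ge2u\Big(\frac3{32}-\frac1{32}\Big)=\frac u8.$$

**Combining the pairs.** Given the data, the edge indicators are independent. For a pair whose data lie in $F$, the prediction is wrong with conditional probability at least the smaller of the two posterior probabilities. The data of different pairs are also independent. Averaging gives
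$$1-\delta\le\Big(1-\frac12\sum_{\omega\in F}\min\{P_0(\omega),P_1(\omega)\}\Big)^{\lfloor M/2\rfloor}\le\exp\Big(-\frac{\lfloor M/2\rfloor}{2^{10}\sqrt N}\Big).$$
Since $1-\delta\ge e^{-2\delta}$ for $\delta\le1/2$, we obtain $\sqrt N\ge\lfloor M/2\rfloor/(2^{11}\delta)$. ∎
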